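# Tight Bounds for Learning Unknown Games from Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moderator who recommends actions in an unknown game can infer the agents' utilities from their deviations. Consider $n$ agents with $m$ actions each and $M=m^n$ action profiles. Suppose that no action is weakly dominated by another and that utility differences are bounded away from zero and infinity. Alanqary, Baba, Wu and Bayen showed that the quantal-response sets of $O(nmM\log(1/\epsilon))$ recommendation mechanisms determine each utility difference vector, up to scale, to precision $\epsilon$. We determine how far this can be improved for small $\epsilon$. The optimal number of mechanisms is $\Theta(nM\log(1/\epsilon)/\log n)$ for fixed $m$, and $\Theta((M/m)\log(1/\epsilon))$ for fixed $n$. If only sampled responses are seen, the optimal number of rounds is $\Theta((1+\beta)nM\log(1/\epsilon))$ for fixed $m\ge3$ and $\epsilon\le n^{-2}$. Here $\beta$ is the rationality parameter, on which the known bound depends exponentially. Finally, fix $m\geq 3$ and suppose that every action is a best response to some belief by a constant margin. Predicting best responses to a small constant precision from best-response feedback then takes $\Theta(M^{m-1})$ rounds, and the lower bound holds for games that this feedback identifies.

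## 1 Introduction

A platform that suggests routes, prices or bids to strategic users sees whether they comply, and each deviation says something about their incentives. Alanqary, Baba, Wu and Bayen [1] model such a platform as a moderator of an unknown normal-form game. The moderator announces a distribution over action profiles, called a mechanism, and privately tells each agent its part of a sampled profile.

With $n$ agents, $m$ actions per agent and $M=m^n$ profiles, they learn the game to precision $\epsilon$ from the quantal-response (QR) sets of $O(nmM\log(1/\epsilon))$ mechanisms. Reading these sets off sampled responses costs them a further factor exponential in the rationality parameter $\beta$. They also show that best-response (BR) feedback may fail to identify the game. They give no lower bound on the cost of learning, which raises the question:

> *How many recommendations does a moderator need in order to learn a game?*

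Their algorithm questions one agent at a time, although every agent responds to every mechanism. Counting bits therefore leaves room for a speed-up of order $n$. The obstacle is that all beliefs come from one distribution. Probability placed on a profile to make one agent indifferent also enters the beliefs of the others, and it can make their answers predictable.

**Our contributions.** We work with the games for which [1] proves its learning bound: no action is weakly dominated by another, and utility differences have magnitude in $[c,1]$. We take $c\le 1/(4m^3)$ and $\epsilon\le c^4$, and whenever $m$ is fixed, so is $c$. We answer three questions.

- **Parallelism:** How much can one mechanism reveal?
- **Rationality:** How does the number of rounds grow with $\beta$?
- **Best responses:** When BR feedback does identify the game, how quickly does it do so?

One mechanism can always question about $\log n$ agents together, and in some games no mechanism questions more. The different actions of one agent can all be questioned together.

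**Theorem 1 (Informal mechanism complexity).** *The optimal number of mechanisms for learning from QR sets is $\Theta(nM\log(1/\epsilon)/\log n)$ for fixed $m\geq2$, and $\Theta((M/m)\log(1/\epsilon))$ for fixed $n\geq2$.*

Thus the bound of [1] can be improved by a factor of order exactly $\log n$ with many agents, and exactly $m^2$ with many actions. When we count rounds, even the factor $\log n$ is lost. There are games in which a round yields only $O(1/(1+\beta))$ bits from all agents combined.

**Theorem 2 (Informal round complexity).** *For fixed $m\ge3$ and $\epsilon\le n^{-2}$, the optimal number of rounds under the QR model of [1] is $\Theta((1+\beta)nM\log(1/\epsilon))$, whether or not $\beta$ is known.*

Our last result separates the two feedback models on games that both of them identify.

**Theorem 3 (Informal best-response complexity).** *Fix $m\ge3$, and suppose that every action is a best response to some belief by a margin $c$. For $\epsilon\ge2^{-M/n}$, predicting $\epsilon$-best responses from BR feedback takes $\Theta(M^{m-1})$ rounds. The lower bound also applies to learning the utilities of games that BR feedback identifies.*

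### 1.1 Related work

**Inverse game theory.** Kuleshov and Schrijvers [9] infer utilities from observed equilibria. Zhang, Lin, Chen and Sandholm [14] and Yorulmaz and Başar [13] learn them actively with the help of payments. The counting lower bound of [14] charges $\log M$ bits to each round. In our setting with fixed $m$, that argument gives only $\Omega(M\log(1/\epsilon))$. We use the same kind of packing, and the new work lies in showing that almost all of these bits are predictable. Our QR algorithms build on the bisection procedure of [1].

**Learning from best responses.** Letchford, Conitzer and Munagala [10] learn the best-response regions of a Stackelberg follower. For $m$ actions and $d$ opponent strategies, Goldberg and Marmolejo-Cossío [6] approximate these regions with $O((d\log(d/\epsilon))^{\binom m2})$ queries. Bacchiocchi et al. [3] recover them exactly, with a bound containing the term $\binom{d+m}{m}$. Neither of these two results needs our margin assumption. Peng, Shen, Tang and Zuo [11] prove an exponential lower bound when $m$ and $d$ both grow, by hiding the region of one action. We borrow that idea and obtain the exact exponent $m-1$ for every fixed $m\geq3$ at constant margin. Wu, Shen, Fang and Xu [12] showed that bounded rationality makes a follower easier to learn.

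**Combinatorial and geometric tools.** The two arguments behind the factor $\log n$ are modelled on the halving argument and the random construction for transitive subtournaments [5]. We also use barycentric spanners [2] and centroid cuts, which appear in this context in [1, 7].

## 2 Model and preliminaries

There are $n\geq2$ agents, each with action set $[m]$, where $m\geq2$. Let $A=[m]^n$, $M=|A|$ and $d=|A_{-i}|=M/m$. Agent $i$ has utility $u_i$ and difference vectors
$$w_i(a,b)=u_i(b,\cdot)-u_i(a,\cdot)\in\mathbb R^{A_{-i}}.$$
A *belief* of agent $i$ is a distribution on $A_{-i}$, and $e_z$ denotes the point mass at $z$. The class $\mathcal G_c$ consists of the games in which each $w_i(a,b)$, $a\ne b$, has entries of both signs, all of magnitude in $[c,1]$. Throughout, $0<c\le1/(4m^3)$ and $0<\epsilon\le c^4$.

**Choice models.** For a mechanism $x\in\Delta(A)$, the *slice* $(i,a)$ is the vector $x_{i,a}=x(a,\cdot)\in\mathbb R_+^{A_{-i}}$. Its mass is $p_{i,a}=\|x_{i,a}\|_1$. If the mass is positive, the slice induces the belief $x_{i,a}/p_{i,a}$. Following [1], put $\varphi_i(a,b,x)=\langle x_{i,a},w_i(a,b)\rangle$ and
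$$QR_i(x,a)=\{b:\varphi_i(a,b,x)\ge0\},\qquad BR_i(x,a)=\arg\max_b\varphi_i(a,b,x).$$

**Cost.** A *set query* names a mechanism and receives the QR sets, or the BR sets, of all slices. A *round* names a mechanism, draws a profile from it, and receives the agents' independent responses. A BR agent told $a$ plays a uniform element of $BR_i(x,a)$. A QR agent plays $b\in QR_i(x,a)$ with probability proportional to $\exp(\beta\varphi_i(a,b,x))$, where $\beta\geq0$. We do not count computation.

**Definition 1 (Learning).** A collection of vectors $\hat w_i(a,b)$ *$\epsilon$-learns* a game if for every $i$ and $a\ne b$ there is $\lambda>0$ with $\|\lambda\hat w_i(a,b)-w_i(a,b)\|_\infty\le\epsilon$.

This is the guarantee of the learning theorem in [1, Section 4]. The *complexity* of a task is the least worst-case expected cost of an algorithm that succeeds with probability at least $2/3$ on every game in the class. Stopping an algorithm at six times that cost leaves success probability at least $1/2$. For lower bounds we therefore consider algorithms with a fixed budget $T$ and success probability $1/2$.

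A *comparison* for $w=w_i(a,b)$ names a belief $y$ and receives one true statement among $\langle y,w\rangle\ge0$ and $\langle y,w\rangle\le0$. The following two tools are proved in Appendix A. The first is the bisection of [1].

**Lemma 1.** *Suppose the signs of $w=w_i(a,b)$ are known, $w(z_0)>0$, and $\eta\le c$. For any $z$, the ratio $w(z)/w(z_0)$ can be found within $\eta$ using $O(\log(1/\eta))$ comparisons, with an absolute constant.*

Since $w(z_0)\le1$, finding all these ratios within $\epsilon$ meets Definition 1.

**Lemma 2.** *Fix a game $u^0$, a number $\delta>0$, profiles $o_i\in A_{-i}$, and a set $F$ of pairs $(i,a)$ with $a\ne1$. Let $\mathcal P(u^0,F,\delta)$ consist of the games obtained by adding a multiple of $9\epsilon/c$ in $[0,\delta]$ to each $u_i^0(a,z)$ with $(i,a)\in F$ and $z\ne o_i$. This family has at least $(c\delta/9\epsilon)^{|F|(d-1)}$ members. If it lies in $\mathcal G_c$, then no output $\epsilon$-learns two of them.*

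Write $\mathcal P(u^0)$ for the family in which $\delta=c/2$ and $F$ contains every pair with $a\neq1$. Since $c^2/18\epsilon\ge c^3/\epsilon\ge\epsilon^{-1/4}$,
$$\log|\mathcal P(u^0)|=\Omega(nM\log(1/\epsilon)).\tag{1}$$
If every set query has at most $B$ possible answers on this family, an algorithm with fixed coins has at most $B^T$ outputs. Success probability $1/2$ therefore requires
$$B^T\ge|\mathcal P(u^0)|/2.\tag{2}$$

## 3 Learning from the quantal-response sets

### 3.1 Games with many agents

**Theorem 4.** *Fix $m\ge2$ and $c$. For large $n$, the complexity of $\epsilon$-learning $\mathcal G_c$ from QR set queries is*
$$\Theta\!\left(\frac{nM\log(1/\epsilon)}{\log n}\right).$$
*The upper bound is attained by a deterministic algorithm.*

For the lower bound, each agent will reverse its ranking of actions at a single profile $z^i\in A_{-i}$. Say that $x$ *exposes* agent $i$ if $x(a,z^i)\ge p_{i,a}/3>0$ for some $a$.

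**Lemma 3.** *For fixed $m$ and large $n$, there are profiles $z^1,\dots,z^n$ such that every mechanism exposes fewer than $2\lceil3m\ln n\rceil$ agents.*

For the upper bound, we order agents so that questioning later ones does not disturb earlier ones. We regard $w_i(a,b)$ as a function on $A$ that ignores coordinate $i$.

**Definition 2 (Chain).** Fix $a\ne b$. A *chain* consists of distinct agents $i_1,\dots,i_k$, actions $f_l\in\{a,b\}$, and *pivots* $P_l^+,P_l^-\in A$ such that:

1. both $P_l^\pm$ have $f_l$ in coordinate $i_l$, and $w_{i_l}(a,b)$ has opposite signs at them;
2. for $j<l$, neither of $P_l^\pm$ has $f_j$ in coordinate $i_j$.

**Lemma 4.** *For every game in $\mathcal G_c$ and all $a\ne b$, every nonempty set $I$ of agents contains a chain of length at least $\log_2(|I|+2)-1$. It can be found from the signs of the difference vectors.*

Both lemmas are proved in Appendix B.

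*Proof of Theorem 4.*

**Step 1: The lower bound.** Take the profiles of Lemma 3. Let $u_i^0(a,z)=a/(2m)$ for $z\ne z^i$, and let $u_i^0(a,z^i)=-a/(2m)$. Consider any game in $\mathcal P(u^0)$ and any $a<b$. The vector $w_i(a,b)$ is negative at $z^i$ and positive elsewhere. Its entries have magnitude in $\frac{b-a}{2m}\cdot[\frac23,\frac43]$, so the game lies in $\mathcal G_c$.

A belief that gives $z^i$ probability below $1/3$ makes $b$ strictly better than $a$. Hence an unexposed agent has $QR_i(x,a)=\{b:b\ge a\}$ if $p_{i,a}>0$, and $QR_i(x,a)=[m]$ otherwise. The set of exposed agents depends only on $x$, and each of them contributes at most $m^2$ bits. Thus $\log B=O(\log n)$, and (1) and (2) give the lower bound.

**Step 2: Partition into chains.** For the upper bound, first query the $M$ point masses. This reveals all signs for all agents. Then treat each of the $\binom m2$ pairs $\{a,b\}$ separately.

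While at least $\sqrt n$ agents remain, use Lemma 4 to remove a chain of length $\lfloor\frac12\log_2n\rfloor-1$. Make each remaining agent a chain of length one. This gives $O(n/\log n)$ chains, so it suffices to learn the vectors of one chain with $O(M\log(1/\epsilon))$ queries.

**Step 3: Measuring the pivots.** Fix a chain of length $k$, and let $g_l$ be the element of $\{a,b\}$ other than $f_l$. Name the pivots so that $w_{i_l}(f_l,g_l)$ is positive at $P_l^+$. For $t\in A$ define
$$v_l(t)=\mathbf 1[t_{i_l}=f_l]\;\frac{w_{i_l}(f_l,g_l)(t)}{w_{i_l}(f_l,g_l)(P_l^+)}.$$
The nonzero values of $v_l$ have magnitude in $[c,1/c]$. The chain property gives
$$v_j(P_l^\pm)=0\quad\text{for }j<l.\tag{3}$$
For any nonzero $x\in\mathbb R_+^A$, the single query $x/\|x\|_1$ tells us whether $\langle x,v_l\rangle\ge0$ for every $l$.

Put $\eta=\frac\epsilon2(c^2/5)^k$. Use Lemma 1 to estimate each $v_l$ within $\eta$ at all the pivots, keeping the zeros exact. Call the estimates $\hat v_l$. This takes $O(k^3\log(1/\epsilon))=O(M\log(1/\epsilon))$ queries.

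**Step 4: Simultaneous bisection.** Let $s_1,\dots,s_k\in[-1/c,1/c]$ be arbitrary thresholds. Start with $x^0=0$. For $l=1,\dots,k$, obtain $x^l$ from $x^{l-1}$ by adding mass $\alpha_l\ge0$ at one of $P_l^\pm$ so that
$$\langle x^l,\hat v_l\rangle=-s_l.$$
This is possible because $\hat v_l(P_l^+)\ge c/2$ and $\hat v_l(P_l^-)\le-c/2$. Since $|\hat v_l|\le2/c$, we have $\alpha_l\le(4/c^2)(1+\|x^{l-1}\|_1)$, and therefore $\|x^k\|_1\le(5/c^2)^k$. By (3), later additions preserve the earlier equations. Hence
$$|\langle x^k,v_l\rangle+s_l|\le\eta\|x^k\|_1\le\epsilon/2\quad\text{for all }l.$$

Now fix $t\in A$ and query the normalization of $e_t+x^k$. For each $l$, the answer certifies either $v_l(t)\ge s_l-\epsilon/2$ or $v_l(t)\le s_l+\epsilon/2$. We can thus bisect $k$ copies of $[-1/c,1/c]$ at once, with $v_l(t)$ staying within $\epsilon/2$ of the $l$-th interval. After $\lceil\log_2(2/(c\epsilon))\rceil$ queries, every midpoint is within $\epsilon$ of its target. Doing this for all $M$ profiles $t$ learns $w_{i_l}(a,b)$ for every $l$. ∎

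### 3.2 Games with many actions

**Theorem 5.** *For all $n,m\ge2$, the complexity of $\epsilon$-learning $\mathcal G_c$ from QR set queries is $\Omega(d\log(1/\epsilon))$ and $O(nd\log(1/\epsilon))$, with absolute constants.*

For two agents this gives $\Theta(m\log(1/\epsilon))$, whereas the bound of [1] is $O(m^3\log(1/\epsilon))$.

*Proof.*

**Step 1: The lower bound.** Fix any profiles $z^i\in A_{-i}$. Put $\alpha_a=\frac14+\frac a{2m}$ and $u_i^0(a,z)=\alpha_a(2\cdot\mathbf 1[z=z^i]-\alpha_a)$. If a belief gives $z^i$ probability $\theta$, the gain from switching from $a$ to $b$ is
$$(\alpha_b-\alpha_a)(2\theta-\alpha_a-\alpha_b).$$
Its values at $\theta=0$ and $\theta=1$ have opposite signs and magnitude in $[\frac1{4m},\frac34]$. Hence $\mathcal P(u^0)\subseteq\mathcal G_c$.

Given $a$ and $\theta$, the second factor has magnitude below $1/(4m)$ for at most one $b$. Every other $b\ne a$ has a gain of magnitude at least $1/(8m^2)>c/2$, so the sign of that gain is the same throughout $\mathcal P(u^0)$. Each slice therefore reveals at most one bit. Apply (1) and (2) with $B=2^{nm}$.

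**Step 2: Differences with one action.** For the upper bound, treat each agent $i$ separately. Its $m$ slices involve disjoint sets of profiles, so one query can give each slice any belief. Thus $d$ queries reveal all signs.

Let $\eta=\epsilon/8$. Run Lemma 1 for $w_i(a,1)$ in slice $(i,a)$, for all $a\ne1$ in parallel. With $O(d\log(1/\epsilon))$ queries we obtain vectors $q_a$ such that $\|\lambda_aq_a-w_i(a,1)\|_\infty\le\eta$ for some $\lambda_a>0$. Put $q_1=0$.

**Step 3: All other differences.** Fix $a\ne b$ and let $\psi(z)=(q_a(z),q_b(z))\in\mathbb R^2$. There are profiles $z_1,z_2$ such that every $\psi(z)$ equals $\kappa_1\psi(z_1)+\kappa_2\psi(z_2)$ for some $|\kappa_1|,|\kappa_2|\le1$. Indeed, take a pair of largest absolute determinant and apply Cramer's rule, or take a longest vector if all determinants vanish.

The vector $w=w_i(a,b)=w_i(a,1)-w_i(b,1)$ is within $2\eta$ of a linear function of $\psi$. Hence
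$$|w(z)-\kappa_1w(z_1)-\kappa_2w(z_2)|\le6\eta.$$
Applying Lemma 1 at $z_1$ and $z_2$ with a common $z_0$ therefore recovers $w$, up to scale, within $8\eta=\epsilon$. Slice $(i,a)$ handles the pairs $(a,b)$ in turn. This takes $O(m\log(1/\epsilon))$ queries in total, and $m\le d$. ∎

## 4 Learning from sampled quantal responses

The mechanisms of Section 3.1 can have slices of very small mass, which are rarely sampled. We now count rounds.

**Theorem 6.** *Fix $m\ge3$ and $c$. For large $n$, all $\beta\ge0$ and all $\epsilon\le n^{-2}$, the complexity of $\epsilon$-learning $\mathcal G_c$ from QR rounds is*
$$\Theta\big((1+\beta)\,nM\log(1/\epsilon)\big).$$
*The lower bound holds even if $\beta$ is known. The upper bound is attained by an algorithm that does not know $\beta$ and never errs.*

The upper bound uses a feature of the model of [1]. The incentive $\varphi$ is not divided by the mass of the slice, so an agent responds more noisily to a rare recommendation. The lower bound shows that exploiting this is optimal.

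*Proof.*

**Step 1: The upper bound.** Comparisons at point beliefs reveal all signs. By Lemma 1, a total of $K=O(nM\log(1/\epsilon))$ comparisons suffices.

To compare $a$ and $b$ at a belief $y$, set $x_{i,a}=x_{i,b}=py$ for some $p\le1/2$, and put the remaining mass on a third action of agent $i$. Repeat until the agent switches from $a$ to $b$ or from $b$ to $a$. Either switch certifies a weak inequality. At least one of the two switches has weight at least $1$, and every response has weight at most $e^{\beta p}$. So each round ends the comparison with probability at least $pe^{-\beta p}/m$.

In stage $j=1,2,\dots$, use $p=2^{-j}$ for $12mK2^j$ rounds, and stop when all comparisons are complete. Once $2^j\ge\beta$, Markov's inequality shows that each stage finishes the task with probability at least $1-e/12>3/4$. The stage lengths double, so the expected cost is $O((1+\beta)K)$.

**Step 2: The hard games.** Write $h$ for action $m$. For $i<n$ and $b\ne h$, let $z^{i,b}\in A_{-i}$ have $h$ in all coordinates below $i$ and $b$ in all coordinates above $i$. For fixed $i$ these profiles are distinct. Put
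$$u_i^0(h,z)=0,\qquad u_i^0(b,z)=\begin{cases}-\frac14&z=z^{i,b},\\[2pt] \frac12+\frac b{8m}&\text{otherwise.}\end{cases}$$
Give agent $n$ any fixed utility allowed in $\mathcal G_c$.

Let $\mathcal P=\mathcal P(u^0,F,\delta)$ with $F=\{(i,h):i<n\}$ and $\delta=1/n\le1/16$. Every difference vector of an agent $i<n$ has both signs and magnitudes in $[\frac1{8m},\frac78]$, so $\mathcal P\subseteq\mathcal G_c$. Since $\delta\ge\sqrt\epsilon$, Lemma 2 gives $\log|\mathcal P|=\Omega(nM\log(1/\epsilon))$ for large $n$.

**Step 3: Dependence of one response on the game.** Fix a mechanism and a slice $(i,a)$ with $i<n$ and mass $p>0$. Let $U_b$ be the expected utility of $b$ under the belief of this slice. Only $U_h\in[0,\delta]$ varies over $\mathcal P$.

If $z^{i,b}$ has conditional probability at most $1/2$, then $U_b\ge1/8$. This holds for $b=1$ or for $b=2$. So $U^*=\max_bU_b$ is at least $1/8$ and is constant on $\mathcal P$. The response probabilities are proportional to
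$$\omega(b)=\mathbf 1[U_b\ge U_a]\,e^{\beta p(U_b-U^*)}.$$
Let $\underline\omega(b)$ and $\overline\omega(b)$ be the minimum and maximum of $\omega(b)$ over $\mathcal P$. In every game, response $b$ has probability at least $\underline\omega(b)/\sum_{b'}\overline\omega(b')$. The response law is therefore a mixture that gives weight $1-\kappa_{i,a}$ to a law independent of the game, where
$$\kappa_{i,a}=1-\frac{\sum_b\underline\omega(b)}{\sum_b\overline\omega(b)}\le\sum_b\big(\overline\omega(b)-\underline\omega(b)\big).$$
The inequality holds because a best action has weight $1$.

A weight $\omega(b)$ can vary only if $U_b\le\delta$, and then $\overline\omega(b)\le e^{-\beta p/16}$. Hence
$$\kappa_{i,a}\le me^{-\beta p/16}.\tag{4}$$

Call the slice *critical* if $x(a,z^{i,b})\ge p/2$ for some $b\ne h$ with $a\in\{b,h\}$. Suppose it is not critical. If $a\ne h$, then $U_a>\delta$, so no weight varies. If $a=h$, then $U_b>\delta$ for all $b\ne h$, so only $\omega(h)$ varies. In both cases the mean value theorem gives
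$$\kappa_{i,a}\le\delta\beta p\,e^{-\beta p/16}.\tag{5}$$

**Step 4: Few critical slices have comparable mass.** Fix an integer $r\ge0$, an action $b\ne h$, and $a\in\{b,h\}$. Let $I$ be the set of agents $i<n$ with
$$2^{-r-1}<p_{i,a}\le2^{-r}\quad\text{and}\quad x(a,z^{i,b})\ge p_{i,a}/2.$$
The profiles $(a,z^{i,b})$ for $i\in I$ are distinct, since they contain different numbers of $h$'s. Each has mass greater than $2^{-r-2}$.

If $a=h$, all these profiles belong to the slice $(\min I,h)$. If $a=b$, they all belong to the slice $(\max I,b)$. That slice has mass at most $2^{-r}$, so $|I|\le3$. Thus at most $6m$ critical slices have mass in $(2^{-r-1},2^{-r}]$.

Combining this with (4) and (5) gives
$$\sum_{i<n}\sum_ap_{i,a}\kappa_{i,a}\le6m^2\sum_{r\ge0}2^{-r}e^{-\beta2^{-r}/32}+nm\delta\max_{0\le p\le1}\beta p^2e^{-\beta p/16}=O\!\left(\frac1{1+\beta}\right).\tag{6}$$
Here the sum over $r$ is at most $2\int_0^1e^{-\beta s/32}\,ds$, the maximum is $O(\min\{\beta,1/\beta\})$, and $n\delta=1$.

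**Step 5: Information per round.** Draw the game uniformly from $\mathcal P$. Condition on the history and the moderator's coins, which determine $x$. The sampled profile is independent of the game.

Generate the response of each agent $i<n$ by first tossing a coin with heads probability $\kappa_{i,a_i}$, where $a_i$ is its recommendation. On tails, use the game-independent law of Step 3. The profile, the coins, the responses after tails and the response of agent $n$ are jointly independent of the game. Given these, the remaining responses have entropy at most $\log m$ times the number of heads.

By (6), the round has mutual information $O(1/(1+\beta))$ with the game. By the chain rule, $T$ rounds have mutual information $O(T/(1+\beta))$. A correct output identifies the game by Lemma 2, so Fano's inequality requires mutual information at least $\frac12\log|\mathcal P|-\log2$. This gives the lower bound. ∎

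## 5 Learning from the best-response feedback

Best responses need not determine the utilities [1], so we also consider a goal that concerns only behavior. Say that $a$ has *margin* $\gamma$ at a belief $y$ of agent $i$ if $\langle y,w_i(b,a)\rangle\ge\gamma$ for all $b\ne a$. Let $\mathcal G_c^+$ consist of the games in $\mathcal G_c$ in which every action of every agent has margin $c$ at some belief.

**Definition 3 (Prediction).** A game $\hat u$ *$\epsilon$-predicts* $u$ if, for every agent and belief, every best response under $\hat u$ is within $\epsilon$ of optimal under $u$.

Call $u$ *BR-learnable* if every game $u'$ with the same BR sets satisfies $w_i'(a,b)=\lambda_iw_i(a,b)$ for some numbers $\lambda_i>0$. This is learnability in the sense of [1].

**Theorem 7.** *Fix $m\ge3$ and $c$, and let $n$ be large.*

1. *There is a family of BR-learnable games in $\mathcal G_c^+$ on which both $\epsilon$-learning and $\epsilon$-prediction require $\Omega(M^{m-1})$ BR set queries, and hence as many rounds.*
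2. *Every game in $\mathcal G_c^+$ can be $\epsilon$-predicted in $O(M^{m-1}+nM\log(1/\epsilon))$ BR rounds.*

The expensive part is finding, for each action, a belief at which it is played. The next lemma, proved in Appendix C, shows that the rest is cheap.

**Lemma 5.** *Fix an agent of a game in $\mathcal G_c$ and $\gamma\in(0,1]$. Suppose that for each action $a$ we know a belief $y_a$ at which $a$ has margin $\gamma$. Then this agent's utility can be $\epsilon$-predicted in $O(M\log(M/(\gamma\epsilon)))$ BR rounds.*

*Proof of Theorem 7.*

**Step 1: The hard games.** Let $k=m-1$, $h=m$, $\tau=2/(2k-1)$ and $\eta=1/(3m^3)$. Partition $A_{-1}$ into classes $Y_1,\dots,Y_k$ of size at least $\lfloor d/k\rfloor$. A *transversal* is a set $S=\{s_1,\dots,s_k\}$ with $s_j\in Y_j$. Given $S$, define for $z\in Y_j$
$$u_1(j,z)=1,\qquad u_1(l,z)=l\eta\quad(l\le k,\ l\ne j),\qquad u_1(h,z)=\tau\,\mathbf 1[z\in S].$$
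The other agents have fixed utilities of the same form.

At each profile the utilities lie in $[0,1]$ and differ by at least $\eta>c$. Action $j\le k$ has margin $1/3$ at any profile of $Y_j$. At the uniform belief on $S$, action $h$ has margin
$$\tau-\tfrac1k-k\eta=\tfrac1{k(2k-1)}-k\eta\ge\tfrac1{6m^2}>c.$$
So these games lie in $\mathcal G_c^+$. Appendix C verifies that they are BR-learnable.

No output is correct for two transversals $S\ne S'$. An output that $\epsilon$-learns has the correct signs, and $S$ is the set of profiles at which $h$ is not the worst action. For prediction, consider the uniform belief on $S$. In the game of $S$, only $h$ is within $\epsilon$ of optimal there. In the game of $S'$, action $h$ loses at least $\frac1k-\tau\frac{k-1}k=\frac1{k(2k-1)}>\epsilon$.

**Step 2: The lower bound.** Suppose that $h$ is a best response to $y$, and let $\sigma=y(S)$. Comparing $h$ with action $j$ gives $\tau\sigma\ge y(Y_j)\ge y(s_j)$ for each $j$. Summing over $j$ gives $\tau\sigma\ge1/k$. It follows that
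$$y(s_j)\ge\sigma-(k-1)\tau\sigma=\frac{\tau\sigma}2\ge\frac1{2k}\quad\text{for every }j.$$
At most $2k$ profiles have this much probability. By the arithmetic-geometric mean inequality, they contain at most $2^k$ transversals.

Fix the coins of an algorithm that makes $T$ set queries. Answer each nonempty slice of agent $1$ as if $h$ were unavailable. These answers are truthful for all but $m2^kT$ transversals, and the resulting output is correct for at most one. Averaging over the coins gives $m2^kT+1\ge\frac12\lfloor d/k\rfloor^k$. A round can be simulated from a set query, so part 1 follows.

**Step 3: Sparse beliefs suffice.** Now take any game in $\mathcal G_c^+$, an agent $i$ and an action $a$. Maximize $s$ subject to $y\geq0$, $s\geq0$, $\sum_zy(z)=1$, and $\langle y,w_i(b,a)\rangle\ge s$ for all $b\ne a$. With slack variables, this program has $m$ equations. A basic optimal solution has at most $m$ nonzero variables, one of which is $s\ge c$. So $a$ has margin $c$ at a belief $y^*$ supported on at most $m-1$ profiles.

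Let $q=\lceil2m/c\rceil$. A *grid distribution* has at most $m-1$ support points and probabilities that are multiples of $1/q$. Play every grid distribution on $A$ once, which takes $O(M^{m-1})$ rounds. For each agent, these include the mechanisms that surely recommend action $1$ and induce any given grid belief. We therefore record a best response of every agent to every grid belief.

**Step 4: Certifying a margin.** A *neighbor* of a grid belief is obtained by moving mass $1/q$ from one of its support points to another. Round $y^*$ to a grid belief within its support. This belief and its neighbors are within $\ell_1$ distance $(m+1)/q<c$ of $y^*$, so the recorded response at all of them is $a$.

Let $y_a$ be any grid belief such that $a$ was recorded at $y_a$ and at all its neighbors. Fix $b\ne a$ and put $w=w_i(b,a)$. If $w$ is positive on the support of $y_a$, then $\langle y_a,w\rangle\ge c$. Otherwise $w$ takes both signs there, because $\langle y_a,w\rangle\ge0$. Moving mass $1/q$ from a positive entry to a negative one lowers the inner product by at least $2c/q$ and leaves it nonnegative.

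Thus $a$ has margin $\gamma=2c/q$ at $y_a$. Applying Lemma 5 to each agent proves part 2, since $nM\log M=O(M^2)$. ∎

## A Omitted proofs from Section 2

### A.1 Proof of Lemma 1

Suppose that $w(z)$ and $w(z')$ have opposite signs. Then $\langle e_z+\tau e_{z'},w\rangle$ changes sign at $\tau=|w(z)/w(z')|\in[c,1/c]$. Bisection finds this value within $c\eta/3$ using $O(\log(1/\eta))$ comparisons, since $\eta\le c$.

This settles the case $w(z)<0$. If $w(z)>0$, pick $z'$ with $w(z')<0$ and multiply the estimates of $w(z)/w(z')$ and $w(z')/w(z_0)$. The error is at most $2\eta/3+(c\eta/3)^2\le\eta$. ∎

### A.2 Proof of Lemma 2

The count is immediate. Two distinct members have vectors $w=w_i(1,a)$ and $w'=w_i'(1,a)$ that agree at $o_i$ and satisfy $\|w-w'\|_\infty\ge9\epsilon/c$.

Suppose that $\lambda\hat w$ is within $\epsilon$ of $w$ and $\lambda'\hat w$ is within $\epsilon$ of $w'$. Then $|\lambda-\lambda'|\,|\hat w(o_i)|\le2\epsilon$ and $\lambda|\hat w(o_i)|\ge c/2$, so $|\lambda-\lambda'|\le4\epsilon\lambda/c$. Since $\|\lambda\hat w\|_\infty\le3/2$, we get $\|w-w'\|_\infty\le2\epsilon+6\epsilon/c<9\epsilon/c$, a contradiction. ∎

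## B Omitted proofs from Section 3

### B.1 Proof of Lemma 3

Let $k=\lceil3m\ln n\rceil$. Choose all coordinates $z^j_i$, $i\ne j$, independently and uniformly from $[m]$. We claim that the following hold with probability tending to one.

(a) For $i\ne j$, the profiles $z^i$ and $z^j$ differ in some coordinate outside $\{i,j\}$.

(b) For all disjoint sets $I,J$ of $k$ agents and all actions $(a_i)_{i\in I}$, some $i\in I$ has $z_i^j=a_i$ for at least three $j\in J$.

Property (a) fails with probability at most $n^2m^{2-n}$. For (b), fix $I$, $J$ and the actions. A given $i\in I$ has at most two matches with probability at most
$$\binom k2(1-1/m)^{k-2}\le2k^2n^{-3}.$$
These events are independent across $i$. There are at most $(n^2m)^k$ choices of $I$, $J$ and the actions, so (b) fails with probability at most $(2mk^2/n)^k=o(1)$.

Fix profiles satisfying (a) and (b). Suppose that $x$ exposes $2k$ agents through actions $a_i$, and put $\mu_i=x(a_i,z^i)>0$. Let $J$ contain the $k$ agents with the largest $\mu_i$, and let $I$ contain the other $k$.

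By (b), for some $i\in I$ the slice $(i,a_i)$ contains three profiles $(a_j,z^j)$ with $j\in J$. It also contains $(a_i,z^i)$. By (a), these four profiles are distinct, so $p_{i,a_i}\ge4\mu_i$. This contradicts $\mu_i\ge p_{i,a_i}/3$. ∎

### B.2 Proof of Lemma 4

Write $w_j=w_j(a,b)$. After $i_1,\dots,i_{l-1}$ have been selected, let
$$Q=\{t\in A:t_{i_j}\ne f_j\text{ for all }j<l\}.$$
We maintain a set $J\subseteq I$ of unselected agents such that $w_j$ takes both signs on $Q$ for each $j\in J$. Initially $Q=A$ and $J=I$.

Suppose that $J$ is nonempty. For $i\in J$ and $f\in\{a,b\}$, let $Q^{i,f}=\{t\in Q:t_i\ne f\}$. Say that $i$ *blocks* $j\in J\setminus\{i\}$ if $w_j$ has constant sign on each of $Q^{i,a}$ and $Q^{i,b}$. These two sets cover $Q$, so the two signs are then opposite.

Two different agents $i,i'$ cannot both block $j$. Otherwise $w_j$ would be positive on some $Q^{i,f}$ and negative on some $Q^{i',f'}$. These sets intersect, because they restrict different free coordinates of $Q$. By averaging, some $i\in J$ blocks at most one agent.

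Set $i_l=i$. At least $|J|-2$ of the other agents retain both signs on $Q^{i,a}$ or on $Q^{i,b}$. Choose $f_l$ so that at least half of them retain both signs on $Q^{i,f_l}$, and let these form the new $J$. Since $w_i$ takes both signs on $Q$ and ignores coordinate $i$, we can choose pivots $P_l^\pm\in Q$ of opposite signs with $f_l$ in coordinate $i$. They satisfy Definition 2.

Each step reduces $|J|+2$ by a factor of at most two, and the process stops only when $J$ is empty. It therefore lasts at least $\log_2(|I|+2)-1$ steps. ∎

## C Omitted proofs from Section 5

### C.1 The hard games are BR-learnable

All agents have utilities of the same form, so consider agent $1$. The vectors $u_1(a,\cdot)$ are linearly independent. Indeed, only $u_1(h,\cdot)$ is nonconstant on $Y_1$, and the values of the others on the $k$ classes form a strictly diagonally dominant matrix.

Put $\pi_l=(v-l\eta)/(1-l\eta)$. By continuity, some $v\in[1/k,1/k+k\eta]$ gives $\sum_l\pi_l=1$. For this $v$, every $\pi_l$ is positive and $v<\tau$. Give the class $Y_l$ mass $\pi_l$, placing a fraction $v/\tau$ of it on $s_l$ and spreading the rest evenly over its other profiles. This belief has full support, and every action has expected utility $v$.

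By linear independence, for any $a\ne b$ there is a nearby positive vector at which $a$ and $b$ tie and strictly beat all other actions. Near that vector, the BR set is $\{a,b\}$ on the hyperplane orthogonal to $w_1(a,b)$, and it is $\{b\}$ on the positive side. Any game with the same BR sets therefore has $w_1'(a,b)=\lambda_{ab}w_1(a,b)$ with $\lambda_{ab}>0$.

As in [1], the identity $w_1'(a,b)+w_1'(b,f)=w_1'(a,f)$ and linear independence force $\lambda_{ab}=\lambda_{bf}=\lambda_{af}$ for all distinct $a,b,f$. So all the multipliers are equal. ∎

### C.2 Proof of Lemma 5

We use two classical facts about a convex body $V\subset\mathbb R^M$ with centroid $\hat v$. Every halfspace containing $\hat v$ contains at least a fraction $1/e$ of the volume of $V$ [8]. Also, $\hat v-(v-\hat v)/M\in V$ for every $v\in V$ [4].

For a utility table $v\in\mathbb R^M$, write $v_a(y)=\langle y,v(a,\cdot)\rangle$. After subtracting the utility of action $1$, the true table $u$ has entries in $[-1,1]$. Put $W=\epsilon\gamma/(18m)$ and $\rho=W/(3M^2)$.

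**Step 1: The algorithm.** Initially, $V$ consists of the tables in $[-2,2]^M$ under which each $a$ has margin $\gamma/2$ at $y_a$. Let $\hat v$ be the current centroid. Look for a belief $y$, two best responses $a,b$ to $y$ under $\hat v$, and a table $v\in V$ with $|v_a(y)-v_b(y)|>2W$.

If there are none, output $\hat v$. Otherwise spend one round to observe a true best response $\ell$ to $y$. Intersect $V$ with the two halfspaces
$$v_\ell(y)-v_a(y)\ge-2\rho,\qquad v_\ell(y)-v_b(y)\ge-2\rho,$$
and repeat. The cube $u+[-\rho,\rho]^M$ always remains inside $V$.

**Step 2: The number of rounds.** The two linear functions on the left have the same nonpositive value at $\hat v$, and they differ by more than $2W$ somewhere in $V$. So one of them, say $g$, differs from $g(\hat v)$ by more than $W$ somewhere in $V$. By the second fact, some $v'\in V$ has $g(v')\le-W/M$.

Let $V^-=V\cap\{g\le0\}$. The set $(1-1/M)V^-+v'/M$ lies in $V$, and by the first fact it has at least a fraction $1/(4e)$ of the volume. On this set $g\le-W/M^2<-2\rho$, so the cut removes it. The volume starts at most $4^M$ and never falls below $(2\rho)^M$. Hence there are $O(M\log(1/\rho))=O(M\log(M/(\gamma\epsilon)))$ rounds.

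**Step 3: Correctness.** At termination,
$$|u_a(y)-u_b(y)|\le2W\quad\text{whenever }a\text{ and }b\text{ are both best responses to }y\text{ under }\hat v.\tag{7}$$
Fix a belief $y$ and an action $a$ that is not a best response to $y$ under $\hat v$. Let $s<1$ be the largest number in $[0,1]$ such that $a$ is a best response under $\hat v$ to $y'=(1-s)y_a+sy$. Then some $b$ ties with $a$ at $y'$ and satisfies $\hat v_b(y)>\hat v_a(y)$.

The tie gives $0\ge(1-s)\gamma/2-4s$, so $s\ge\gamma/9$. Apply (7) at $y'$ and use $u_a(y_a)\ge u_b(y_a)$. This gives $s(u_a(y)-u_b(y))\le2W$. So replacing $a$ by $b$ strictly increases the estimated utility at $y$ and loses at most $18W/\gamma$ of true utility.

Start from a true best response to $y$. After at most $m-1$ such replacements we reach a best response under $\hat v$. By (7), every other best response under $\hat v$ loses at most $2W$ more. The total loss is at most $18mW/\gamma=\epsilon$. ∎
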